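\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On concentration around the mean for Randomized Incremental Construction, with a tight tail estimate for segment intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized incremental construction (RIC) builds a geometric structure by inserting $n$ objects in random order. Its expected work has been understood since Clarkson and Shor, but much less is known about how far a single run can stray from the expectation.

We prove a two-sided concentration inequality around the true mean for every configuration space of bounded degree. Suppose that an insertion producing an $r$-element set never changes more than $ar$ configurations, where $a\ge1$. Let $Z=an$, let $W$ be the work spent on the conflict graph, and let $\mu=\E W$. Then $\Var W=O(Z\mu)$, and for every $L\ge2$, with probability at least $1-e^{-L}$,
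\[ |W-\mu|=O\bigl(\sqrt{LZ\mu}+ZL^2/\log L\bigr). \]
Neither term can be lowered in general. For $n$ segments in general position with $m$ intersections, $n\ln n\le m\le n^2/20$, and fixed $\varepsilon>0$, we show that the worst-case probability of a deviation $\varepsilon m$ is
\[ \exp\Bigl(-\Theta\Bigl(\sqrt{\tfrac{m}{n\alpha(n)}\log\tfrac mn}\Bigr)\Bigr), \]
where $\alpha$ is the inverse Ackermann function. This improves the estimate $\exp(-m/(n\log^2n))$ of Sen for $m\le n\log^4n$. It also shows that for $m\ge n\log^5n$ that estimate cannot hold without an additive error term.
\end{abstract}

\section{Introduction}

Many of the simplest optimal algorithms in computational geometry insert their input in random order and repair the current structure after each insertion. Clarkson and Shor \cite{CS89} gave a common analysis of these algorithms in terms of a \emph{configuration space}; see also \cite{Mu94}.

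Such a space consists of a set $S$ of $n$ objects and a finite family $\Pi$ of configurations. Each $\sigma\in\Pi$ has a defining set $D(\sigma)\subseteq S$ with $|D(\sigma)|\le d$ and a conflict set $K(\sigma)\subseteq S\setminus D(\sigma)$ of size $\ell(\sigma)$. The constant $d$ is the \emph{degree}. The structure on $R\subseteq S$ is
\[ \Pi^0(R)=\{\sigma\in\Pi: D(\sigma)\subseteq R,\ K(\sigma)\cap R=\emptyset\}. \]
Let $x_1,\dots,x_n$ be a uniformly random ordering of $S$ and let $R_k=\{x_1,\dots,x_k\}$. The algorithm maintains $\Pi^0(R_k)$ together with the \emph{conflict graph}, which joins every current configuration to the objects of its conflict set. A configuration is \emph{created} if it belongs to some $\Pi^0(R_k)$. We put
\[ W=\sum_{\sigma\text{ created}}(1+\ell(\sigma)),\qquad N=\#\{\sigma\text{ created}\},\qquad \mu=\E W . \]
Configurations with $D(\sigma)=\emptyset$ are present at the start of every run, so we leave them out of $\Pi$. We also assume $\Pi\neq\emptyset$.

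One has $\mu=O(n\log n)$ for planar Delaunay triangulations and three-dimensional convex hulls, and $\mu=O(m+n\log n)$ for the trapezoidal map of $n$ segments with $m$ intersections \cite{CS89}. It has been conjectured that the work is concentrated around its expectation (see \cite{Sen}), as it is for quicksort \cite{MH96}. Clarkson, Mehlhorn and Seidel \cite{CMS93} gave a general upper tail bound for $N$. For segment intersection algorithms that avoid the full conflict graph, Mehlhorn, Sharir and Welzl \cite{MSW93} bounded the probability of exceeding a constant times the expected work by $\exp(-\Omega(m/(n\log n)))$, provided $m\ge n\ln n\ln\ln\ln n$. Matou\v{s}ek and Seidel \cite{MS92} proved sharp concentration for Mulmuley's algorithm when $m\ge Cn\log^{15}n$.

The closest earlier work is that of Sen \cite{Sen}, who applied Freedman's martingale inequality \cite{Fre75} to the work including conflict updates. For Delaunay triangulations he states a bound $e^{-t}$ on the probability of work $\Omega(tn\log n)$. For the conflict-graph algorithm on segments he states a bound $\exp(-m/(n\log^2n))$ on the probability of exceeding work of order $m$, when $m=\Omega(n\log^2n)$. He also gives non-crossing segments on which the work is $\Omega(n\log n\log\log n)$ with inverse polynomial probability.

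Here we bound $|W-\mu|$ itself, in every configuration space and at every confidence level. Apart from $d$, the only parameter is a positive integer $a$, which may depend on $n$, such that
\begin{equation}\label{zone}
 |\Pi^0(R)\,\triangle\,\Pi^0(R\setminus\{x\})|\le a|R|\qquad\text{for all }x\in R\subseteq S .
\end{equation}
Throughout, $Z=an$. Theorem~\ref{main} states that $\Var W=O(Z\mu)$ and that, for $L\ge2$,
\[ \Pr\Bigl[|W-\mu|>C\Bigl(\sqrt{LZ\mu}+\frac{ZL^2}{\ln L}\Bigr)\Bigr]\le e^{-L}. \]
In particular $W/\mu\to1$ in probability whenever $\mu/Z\to\infty$. Here $\mu$ is the expectation on the given input, and no separate assumption is made on the expected size of the intermediate structures.

For Delaunay triangulations $a$ is constant, so the standard deviation is $O(n\sqrt{\log n})$. For segments $a=O(\alpha(n))$, and we prove a matching lower bound for $n\ln n\le m\le n^2/20$ and all deviations between $\varepsilon m$ and $n^3/\ln^2n$. In this range of $m$, deviations of $\varepsilon m$ have inverse polynomial probability on all inputs if and only if
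\[ m=\Omega\bigl(n\,\alpha(n)\log^2n/\log\log n\bigr). \]

\medskip\noindent\textbf{Remark.} As in \cite{Sen}, \emph{work} is a combinatorial count. The quantity $W$ is the number of configuration nodes and edges ever put into the conflict graph. Our upper tail bounds carry over to any implementation whose running time is $O(n+W)$.

\subsection{Main techniques and organization}

We use the Doob martingale of the backward execution, following \cite{MSW93,Sen}. The calculation in \cite{Sen} assumes that the expected remaining work is the same for all sets of a given size. In general it is not, and an increment of the martingale also contains the change in this expectation. In Section~\ref{sec:tools} we bound that change by the average cost of inserting the same object at an earlier time. This reduces the conditional moments of the increments to sums of powers of conflict sizes.

In Section~\ref{sec:general} we bound these sums in terms of $W$ itself. By \eqref{zone}, an uninserted object can destroy only few configurations, so a generalized H\"older inequality controls how many large conflict sets survive a doubling of the sample. The resulting inequality has $W$ on both sides, and solving it gives the main theorem.

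Sections~\ref{sec:del} and~\ref{sec:seg} treat Delaunay triangulations and segment intersections. The last section gives the lower bounds and compares our estimates with earlier ones.

\section{Basic tools}\label{sec:tools}

The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. We write $\|X\|_p=(\E|X|^p)^{1/p}$. For $u\in[0,1]$, $R^u$ is the random subset that keeps each element of $R$ independently with probability $u$.

Integrating the tail gives the following standard implication, for $X,A,B\ge0$ and $s\in\{1,2,3\}$:
\begin{equation}\label{integrate}
 \Pr[X>A+BL^s]\le Ce^{-L}\ \text{ for all }L\ge2
 \quad\Longrightarrow\quad \|X\|_p\le A+C'Bp^s\ \text{ for all }p\ge1 .
\end{equation}
We also need the following inequality. Its relation to tail bounds for ``read-$z$'' families is discussed in \cite{GLSS}.

\begin{theorem}[Finner \cite{Fin92}]\label{finner}
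Let $f_1,f_2,\dots$ be finitely many nonnegative functions of a family of independent random variables. If each variable is an argument of at most $z$ of the functions, then $\E\prod_jf_j\le\prod_j(\E f_j^{\,z})^{1/z}$.
\end{theorem}

In the rest of this section $w(\sigma)\ge0$ are arbitrary weights and $Y$ is the total weight of the created configurations. Thus $w=1+\ell$ gives $Y=W$, and $w=1$ gives $Y=N$.

Let $\F_k$ be generated by $x_{k+1},\dots,x_n$, and let $Y_k=\E[Y\mid\F_k]$. As $k$ decreases from $n$ to $0$, this martingale runs from $\E Y$ to $Y$. Given $\F_k$, the set $R_k$ is known and its order is uniformly random. For $x\in Q\subseteq S$, let $\ch(x,Q)$ be the total weight of $\Pi^0(Q)\triangle\Pi^0(Q\setminus\{x\})$. This is the weight created or destroyed when $x$ is inserted into $Q\setminus\{x\}$.

\begin{lemma}\label{incr}
We have $Y_{k-1}-Y_k=J(x_k,R_k)$ for a function $J$ satisfying
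\[ |J(x,R)|\le \ch(x,R)+d\int_0^1\E\,\ch(x,R^u\cup\{x\})\,du . \]
\end{lemma}
\begin{proof}
Let $\Psi(R)$ be the expected weight created when $R$ is inserted in random order. Then $Y_k$ equals $\Psi(R_k)$ plus the weight created in steps $k+1,\dots,n$. So $J(x,R)$ is the weight of $\Pi^0(R)\setminus\Pi^0(R\setminus\{x\})$, which is at most $\ch(x,R)$, plus $\Psi(R\setminus\{x\})-\Psi(R)$.

Take $\sigma$ with $D(\sigma)\subseteq R$, and put $\delta=|D(\sigma)|$ and $l=|K(\sigma)\cap R|$. A random order of $R$ creates $\sigma$ with probability $q=\delta!\,l!/(\delta+l)!$. Removing $x$ from $R$ changes this probability in only two cases.
\begin{itemize}
\item If $x\in D(\sigma)$, it decreases by $q$. In a random order of $R$, the insertion of $x$ creates $\sigma$ with probability $q/\delta$.
\item If $x\in K(\sigma)$, it increases by $q\delta/l$. In a random order of $R$, the insertion of $x$ destroys $\sigma$ with probability $q/l$.
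\end{itemize}
Hence $|\Psi(R\setminus\{x\})-\Psi(R)|$ is at most $d$ times the expected weight created or destroyed by the insertion of $x$ in a random order of $R$. Generate that order by independent uniform arrival times in $[0,1]$. If $x$ arrives at time $u$, its predecessors are distributed as $(R\setminus\{x\})^u$, which gives the integral.
\end{proof}

For real $s\ge2$ define
\[ V_s=\sum_{k=1}^n\E\bigl[|Y_{k-1}-Y_k|^s\mid\F_k\bigr]=\sum_{k=1}^n\frac1k\sum_{x\in R_k}|J(x,R_k)|^s,
\qquad \Phi_s(Q)=(a|Q|)^{s-1}\!\!\sum_{\sigma\in\Pi^0(Q)}\!\!w(\sigma)^s . \]

\begin{lemma}\label{thin}
There is a random rate $U\in(0,\frac12]$, with a fixed distribution, such that for all $R\subseteq S$ and $s\ge2$,
\[ \sum_{x\in R}|J(x,R)|^s\le C^s\,\E\,\Phi_s(R^U). \]
\end{lemma}
\begin{proof}
Let $\Gamma(Q)=\sum_{x\in Q}\ch(x,Q)^s$. By \eqref{zone} and H\"older's inequality, $\ch(x,Q)^s$ is at most $(a|Q|)^{s-1}$ times the sum of $w(\sigma)^s$ over the configurations counted in $\ch(x,Q)$. A configuration $\sigma$ is counted for at most $d$ choices of $x$, and only if $D(\sigma)\subseteq Q$ and $|K(\sigma)\cap Q|\le1$.

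Such a $\sigma$ lies in $\Pi^0(Q^{1/2})$ with probability at least $2^{-d-1}$. Given this event, $|Q^{1/2}|$ has mean at least $|Q|/2$, because $|D(\sigma)|\ge1\ge|K(\sigma)\cap Q|$. Jensen's inequality now gives
\begin{equation}\label{gamma}
 \Gamma(Q)\le d\,2^{d+s}\,\E\,\Phi_s(Q^{1/2}).
\end{equation}

For any $f\ge0$, the inequalities of H\"older and Bernoulli give
\[ \Bigl(\int_0^1 f\,du\Bigr)^s\le\Bigl(1-\frac1{2(s-1)}\Bigr)^{-(s-1)}\int_0^1u^{1/2}f^s\,du\le2\int_0^1u^{1/2}f^s\,du . \]
Also $\sum_{x\in R}\E[\ch(x,R^u\cup\{x\})^s]=u^{-1}\E\,\Gamma(R^u)$. So Lemma~\ref{incr} and Jensen's inequality yield
\[ \sum_{x\in R}|J(x,R)|^s\le C^s\Bigl(\Gamma(R)+\int_0^1u^{-1/2}\,\E\,\Gamma(R^u)\,du\Bigr). \]
Apply \eqref{gamma} to both terms, and note that $(R^u)^{1/2}$ is distributed as $R^{u/2}$. The result is an integral of $\E\,\Phi_s$ over rates in $(0,\frac12]$ against a measure of total mass $3$. Normalizing this measure defines $U$.
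\end{proof}

Call a sequence $k_1<k_2<\cdots$ in $\{1,\dots,n\}$ \emph{sparse} if $k_{i+1}\ge4k_i$ for all $i$. Put
\[ B_s(p)=\max_{(k_i)\text{ sparse}}\Bigl\|\sum_i\Phi_s(R_{k_i})\Bigr\|_p . \]
It is essential that the next bound loses no factor depending on $p$. We achieve this by thinning all prefixes of the permutation with the same coins.

\begin{lemma}\label{sparse}
For $s\ge2$ and $p\ge1$, $\ \|V_s\|_p\le C^sB_s(p)$.
\end{lemma}
\begin{proof}
Fix $u\in(0,\frac12]$. Select each positive integer independently with probability $u$, independently of the permutation, and let $T_1<T_2<\cdots$ be the selected integers. For $T_j\le n$ put
\[ R'_j=\{x_{T_1},\dots,x_{T_j}\},\qquad \beta_j=\sum_{T_j\le k<T_{j+1},\ k\le n}\frac1k . \]
For a fixed permutation, the elements of $R_k$ in selected positions are distributed as $R_k^u$. Since $\Phi_s(\emptyset)=0$, for every permutation we get
\begin{equation}\label{coins}
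 \sum_k\frac1k\,\E[\Phi_s(R_k^u)\mid R_k]=\E_T\sum_{j:\,T_j\le n}\beta_j\Phi_s(R'_j).
\end{equation}

Now fix $T$ and let the permutation be random. The sets $R'_j$ have the same joint distribution as the corresponding $R_j$. In every block $2^i\le j<2^{i+1}$, the $\beta_j$ add up to at most
\[ \omega=1+\sup_{i\ge0}\ln(T_{2^{i+1}}/T_{2^i}). \]
Thus $\sum_j\beta_j\Phi_s(R_j)$ is at most $\omega$ times a convex combination of sums $\sum_i\Phi_s(R_{j_i})$ that use at most one index from each block. Grouping the blocks by $i\bmod3$ splits any such sum into three sums over sparse sequences. Hence $\|\sum_j\beta_j\Phi_s(R'_j)\|_p\le3\omega B_s(p)$.

A routine calculation, given in the Appendix, shows that $\E\omega\le C$ uniformly in $u$. By Minkowski's inequality, \eqref{coins} has $p$-norm at most $CB_s(p)$. Averaging over $u=U$ and using Lemma~\ref{thin} completes the proof.
\end{proof}

\section{Concentration for a generic RIC}\label{sec:general}

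We now bound $B_s(p)$ for the conflict graph. The proof combines double sampling, as used for $\varepsilon$-nets \cite{HW87}, with Theorem~\ref{finner}. Part (i) is a form of the familiar higher moment bounds \cite{CS89,CF90}. Part (ii) is the main step.

\begin{lemma}\label{key}
Let $w=1+\ell$. Then
\begin{itemize}
\item[(i)] $B_s(1)/Z^s\le(Cs)^s\mu/Z$ for all real $s\ge2$;
\item[(ii)] $B_s(p)/Z^s\le C(\|W\|_p/Z+p^s)$ for $s\in\{2,3\}$ and all $p\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a sparse sequence and put $y_i=y_i(\sigma)=k_iw(\sigma)/n$. Then
\begin{equation}\label{norm}
 \frac{\Phi_s(R_{k_i})}{Z^s}=\sum_{\sigma\in\Pi^0(R_{k_i})}\frac{y_i^s}{ak_i},
 \qquad\text{and}\qquad \frac{y_i^s}{ak_i}=\frac{w(\sigma)}Z\,y_i^{s-1}.
\end{equation}
As $w\le n$, we have $y_i\le k_i$. The indices with $k_i<8d$ therefore contribute at most $C^sW/Z$ in total, and we discard them. So assume $k_1\ge8d$, and set $k_0=0$ and $h_i=\lceil k_i/2\rceil$. Define $H=\sum_iH_i$ and $G=\sum_iG_i$, where
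\[ H_i=\sum_{\sigma\in\Pi^0(R_{h_i})}\frac{y_i^s}{ak_i}\,\one[K(\sigma)\cap R_{k_i}=\emptyset],
 \qquad G_i=\sum_{\sigma\in\Pi^0(R_{h_i})}\frac{y_i^s}{ak_i}\,e^{-y_i/12}. \]

\emph{Step 1: it suffices to bound $H$.} Condition on all the sets $R_{k_1},R_{k_2},\dots$. The elements of $R_{k_i}\setminus R_{k_{i-1}}$ are still in uniformly random order, and at least $k_i/4$ of their positions are at most $h_i$. So a given $\sigma\in\Pi^0(R_{k_i})$ has $D(\sigma)\subseteq R_{h_i}$ with probability at least $((k_i/4-d)/k_i)^d\ge8^{-d}$. In that case it is counted in $H_i$. Therefore
\[ \sum_i\Phi_s(R_{k_i})/Z^s\le8^d\,\E[H\mid R_{k_1},R_{k_2},\dots], \]
and the left side has $p$-norm at most $8^d\|H\|_p$.

\emph{Step 2: $G$ is bounded by the work of the same run.} For fixed $\sigma$, the numbers $y_i$ grow by a factor at least $4$ in each step. Hence
\[ \sum_iy_i^{s-1}e^{-y_i/12}\le\sup_{y>0}\bigl(y^{s-2}e^{-y/24}\bigr)\sum_iy_ie^{-y_i/24}\le(Cs)^s . \]
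Every configuration occurring in $G$ is created. By \eqref{norm}, for every permutation,
\begin{equation}\label{GW}
 G\le(Cs)^s\,W/Z .
\end{equation}

\emph{Step 3: expectations.} Fix $i$ and omit it from $k_i,h_i,y_i$. Given $x_1,\dots,x_h$, the set $R_k\setminus R_h$ is a uniformly random subset of $S\setminus R_h$ of size $\lfloor k/2\rfloor\ge k/3$. For $\sigma\in\Pi^0(R_h)$ we have $k\ell(\sigma)/n\ge y-1$. So this subset misses $K(\sigma)$ with probability at most
\[ (1-\ell(\sigma)/n)^{k/3}\le2e^{-y/3}. \]
It follows that $\E H\le2\E G$, and (i) follows from \eqref{GW}.

From now on $s\in\{2,3\}$. Fix $L\ge2$. Write $H_i=H_i'+H_i''$, where $H_i'$ contains the terms with $y_i\le4L$, and write $H=H'+H''$ accordingly. For $y>4L$ we have $e^{-y/3}\le e^{-L}e^{-y/12}$. So $\E H''\le2e^{-L}\E G$, and
\begin{equation}\label{heavy}
 \Pr[H''>2\E G]\le e^{-L}.
\end{equation}

\emph{Step 4: an exponential moment for $H'$.} Let $\eta=1/(12(4L)^{s-1})$, so that $\eta y^s\le y/12$ for $y\le4L$. Again fix $i$ and condition on $x_1,\dots,x_h$. For $Q\subseteq S\setminus R_h$ put
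\[ f(Q)=\prod_{\sigma\in\Pi^0(R_h),\ y\le4L}\exp\Bigl(\frac{\eta y^s}{ak}\,\one[K(\sigma)\cap Q=\emptyset]\Bigr), \]
so that $e^{\eta H_i'}=f(R_k\setminus R_h)$.

Let $Q$ contain each element of $S\setminus R_h$ independently with probability $k/(6n)$. It misses $K(\sigma)$ with probability at most $2e^{-y/6}$. By \eqref{zone} applied to $R_h\cup\{x\}$, each object $x$ affects at most $a(h+1)\le ak$ factors of $f$. Theorem~\ref{finner} with $z=ak$, together with $e^t-1\le te^t$, gives
\[ \E f(Q)\le\prod_\sigma\bigl(1+2e^{-y/6}\,\eta y^se^{y/12}\bigr)^{1/(ak)}\le e^{2\eta G_i}. \]
By the Chernoff bound, $|Q|\le k/3$ with probability at least $1-e^{-k/18}$. Given its size, $Q$ is uniform, and $f$ does not increase when elements are added. Hence $\E f(Q)\ge(1-e^{-k/18})\,\E f(R_k\setminus R_h)$. We have shown that
\[ \E\bigl[e^{\eta(H_i'-2G_i)}\mid x_1,\dots,x_{h_i}\bigr]\le(1-e^{-k_i/18})^{-1}. \]
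For $j<i$, both $H_j'$ and $G_j$ are determined by $x_1,\dots,x_{h_i}$. Conditioning successively, starting from the last index, gives
\[ \E\,e^{\eta(H'-2G)}\le\prod_i(1-e^{-k_i/18})^{-1}\le C . \]
Now $L/\eta\le192L^s$. By Markov's inequality and \eqref{heavy},
\[ \Pr[H-2G-2\E G>192L^s]\le Ce^{-L}. \]
Neither $H$ nor $G$ depends on $L$. So \eqref{integrate}, applied to the positive part of $H-2G-2\E G$, gives $\|H\|_p\le4\|G\|_p+Cp^s$. With \eqref{GW} this proves (ii).
\end{proof}

\begin{theorem}\label{main}
Consider a configuration space of degree $d$ satisfying \eqref{zone}, and let $Z=an$. There is a constant $C$, depending only on $d$, such that $\Var W\le CZ\mu$ and, for all $L\ge2$,
\[ \Pr\Bigl[|W-\mu|>C\Bigl(\sqrt{LZ\mu}+\frac{ZL^2}{\ln L}\Bigr)\Bigr]\le e^{-L}. \]
\end{theorem}
\begin{proof}
Take $w=1+\ell$ and measure everything in units of $Z$:
\[ \rho=\mu/Z,\qquad \Delta_k=(Y_{k-1}-Y_k)/Z,\qquad M=\sum_k\Delta_k=(W-\mu)/Z,\qquad v_s=V_s/Z^s . \]
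By Lemmas~\ref{sparse} and~\ref{key}(i), there is a constant $C_0$ with
\begin{equation}\label{moments}
 \sum_k\E|\Delta_k|^s=\E v_s\le(C_0s)^s\rho\qquad(s\ge2).
\end{equation}
Martingale increments are orthogonal, so the case $s=2$ is the variance bound.

For the tail bound, let
\[ \kappa=\max\Bigl\{1,\ \sup_{p\ge1}\frac{\|W\|_p/Z}{\rho+p^2}\Bigr\}. \]
This is finite because $W$ is bounded. We first prove the tail bound with an extra factor $\sqrt\kappa$, and then deduce that $\kappa\le C$.

Fix $L\ge2$. Lemmas~\ref{sparse} and~\ref{key}(ii) give $\|v_s\|_L\le C\kappa(\rho+L^s)$ for $s=2,3$. Apply Markov's inequality to $v_2^L$, to $v_3^L$, and to \eqref{moments} with $s=L+\ln(1+\rho)$. Outside an event of probability at most $3e^{-L}$,
\begin{equation}\label{good}
 v_2\le C\kappa(\rho+L^2),\qquad v_3\le C\kappa(\rho+L^3),\qquad \max_k|\Delta_k|\le b:=eC_0(L+\ln(1+\rho)).
\end{equation}

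We use an exponential supermartingale as in \cite{Fre75}, keeping the third-order term separate. For $\theta>0$ and $t\le\theta b$, Taylor's formula gives $e^t\le1+t+t^2+e^{\theta b}|t|^3$. The variable $t=\theta\min(\Delta_k,b)$ satisfies $\E[t\mid\F_k]\le0$ and $|t|\le\theta|\Delta_k|$. Conditioning successively gives
\[ \E\exp\Bigl(\theta\sum_k\min(\Delta_k,b)-\theta^2v_2-\theta^3e^{\theta b}v_3\Bigr)\le1 . \]
The same holds with $-\Delta_k$ in place of $\Delta_k$. So with probability at least $1-5e^{-L}$ we have both \eqref{good} and
\begin{equation}\label{super}
 \theta|M|\le L+\theta^2v_2+\theta^3e^{\theta b}v_3 .
\end{equation}

Choose $\theta=c_0\tau/\sqrt\kappa$, where $\tau=\min\{\sqrt{L/\rho},\,(\ln L)/L\}$ and $c_0\le1$ is a small constant. Then $\tau\le\min\{\sqrt{L/\rho},L^{-1/2}\}\le\rho^{-1/4}$. Since $\ln(1+\rho)\le4\rho^{1/4}$, for small enough $c_0$ we get
\[ \theta b\le ec_0C_0(\ln L+4)\le\tfrac12\ln L . \]
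Using $\tau^2\rho\le L$, $\tau L\le\ln L$ and $\kappa\ge1$, the bounds \eqref{good} imply
\[ \theta^2v_2\le C(L+\ln^2L)\le CL,\qquad \theta^3e^{\theta b}v_3\le C\sqrt L\,(\ln L+\ln^3L)\le CL . \]
So \eqref{super} gives $|M|\le CL/\theta$. That is, for every $L\ge2$,
\begin{equation}\label{almost}
 \Pr\bigl[|M|>C\sqrt\kappa\,\bigl(\sqrt{L\rho}+L^2/\ln L\bigr)\bigr]\le5e^{-L}.
\end{equation}

The threshold in \eqref{almost} is at most $C\sqrt\kappa(\rho+L^2)$. By \eqref{integrate},
\[ \|W\|_p/Z\le\rho+\|M\|_p\le C\sqrt\kappa\,(\rho+p^2)\qquad(p\ge1). \]
Hence $\kappa\le C\sqrt\kappa$, so $\kappa$ is bounded by a constant. Applying \eqref{almost} with $L+2$ in place of $L$ finishes the proof.
\end{proof}

For deviations comparable to the mean or larger, the second term decides the bound.

\begin{coro}\label{large}
For every $A>0$ there is $\xi_0=\xi_0(A,d)$ such that, if $\mu\le A\lambda$ and $\xi=\lambda/Z\ge\xi_0$, then
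\[ \Pr[|W-\mu|\ge\lambda]\le\exp\bigl(-c\sqrt{\xi\ln\xi}\bigr). \]
\end{coro}
\begin{proof}
Take $L=c\sqrt{\xi\ln\xi}$. For large $\xi$ we have $ZL^2/\ln L\le2c^2\lambda$. Also $\sqrt{LZ\mu}\le\lambda\sqrt{AL/\xi}$. For small $c$ and large $\xi_0$, the threshold in Theorem~\ref{main} is less than $\lambda$.
\end{proof}

The same argument applies to the number of created configurations, which matters for algorithms that do not keep the full conflict graph.

\begin{theorem}\label{count}
Under the assumptions of Theorem~\ref{main}, let $\nu=\E N$. Then $\Var N\le CZ\nu$ and, for all $L\ge2$,
\[ \Pr\bigl[|N-\nu|>C(\sqrt{LZ\nu}+ZL)\bigr]\le e^{-L}. \]
\end{theorem}
\begin{proof}
Take $w=1$, $\rho=\nu/Z$ and $M=(N-\nu)/Z$. For a sparse sequence, $\sum_i\Phi_2(R_{k_i})\le aN\sum_ik_i\le\frac43ZN$. Lemma~\ref{sparse} gives $\|v_2\|_p\le C\|N\|_p/Z$, and $p=1$ is the variance bound. By Lemma~\ref{incr}, $|\Delta_k|\le b:=d+1$ always, so $v_3\le bv_2$.

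Let $\kappa=\max\{1,\sup_{p\ge1}\|N\|_p/(Z(\rho+p))\}$. Then $v_2\le C\kappa(\rho+L)$ except with probability $e^{-L}$. Use \eqref{super} with $\theta=\min\{\sqrt{L/\rho},1\}/\sqrt\kappa$. It gives $|M|\le C\sqrt\kappa(\sqrt{L\rho}+L)$ except with probability $3e^{-L}$. As before, \eqref{integrate} implies $\kappa\le C\sqrt\kappa$, and we finish by replacing $L$ with $L+2$.
\end{proof}

\section{Application to Delaunay triangulations and convex hulls}\label{sec:del}

Let $S$ be a planar point set in general position. The configurations are triangles, which conflict with the points inside their circumcircles, and directed edges, which conflict with the points to their left. Then $\Pi^0(R)$ consists of the Delaunay triangles and the hull edges of $R$.

For points in general position in three dimensions, the configurations are oriented triangles, which conflict with the points on their positive side. Then $\Pi^0(R)$ is the set of hull facets.

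In both cases $|\Pi^0(R)|\le2|R|$, so \eqref{zone} holds with $a=4$. Moreover $\mu=O(n\log n)$ \cite{CS89}. Theorem~\ref{main} and Corollary~\ref{large} give the following.

\begin{coro}\label{del}
For the conflict-graph RIC of a planar Delaunay triangulation or a three-dimensional convex hull of $n$ points in general position, $\Var W=O(n^2\log n)$. For all $L\ge2$, with probability at least $1-e^{-L}$,
\[ |W-\mu|=O\bigl(n\sqrt{L\log n}+nL^2/\log L\bigr). \]
In particular, for fixed $\varepsilon>0$ and large $n$, $\ \Pr[|W-\mu|\ge\varepsilon n\ln n]\le\exp(-\Omega(\sqrt{\log n\log\log n}))$.
\end{coro}

\noindent\textbf{Remark.} At any constant multiple of $n\log n$, an estimate of the form $e^{-t}$ as in \cite{Sen} gives only a constant failure probability. It gives no information on deviations below $n\log n$ or on the lower tail.

\section{Application to segment intersections}\label{sec:seg}

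Let $S$ be a set of $n$ segments with $m$ intersections. Endpoints and intersection points are called \emph{vertices}. We assume general position: no three segments meet, no endpoint lies on another segment, and all vertices have distinct $x$-coordinates.

The trapezoidal map of $R\subseteq S$ is obtained by drawing a vertical wall up and down from each vertex of $R$, until it meets a segment of $R$. A trapezoid is defined by at most four segments: its top, its bottom, and at most one more for each side. It conflicts with the segments that meet its interior. Then $\Pi^0(R)$ is the trapezoidal map of $R$, and $\mu=O(m+n\log n)$ and $\nu=O(m+n)$ \cite{CS89,Mu94}. The following zone bound is standard.

\begin{lemma}\label{segzone}
Condition \eqref{zone} holds with $a=O(\alpha(n))$. If $m=0$, it holds with $a=O(1)$.
\end{lemma}
\begin{proof}
A left-to-right sweep shows that $r$ segments with $j$ intersections have $3r+3j+1$ trapezoids. This settles the case $m=0$. It also shows that an insertion destroys no more trapezoids than it creates, so it suffices to count the trapezoids of $R$ with $x$ in their defining set.

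There are at most $|R|+1$ vertices on $x$, and each lies on $O(1)$ trapezoids. Every other trapezoid in question has $x$ as its bottom or top. Clip the other segments to the region vertically above $x$. This region is convex, so each segment leaves at most one piece. Consecutive trapezoids with bottom $x$ are separated at a vertex on $x$ or at a breakpoint of the lower envelope of these pieces. The lower envelope of $r$ segments has $O(r\alpha(r))$ breakpoints \cite{HS86}. Trapezoids with top $x$ are symmetric.
\end{proof}

Theorem~\ref{main} and Corollary~\ref{large} now apply with $Z=\Theta(n\alpha(n))$.

\begin{theorem}\label{segupper}
For the conflict-graph algorithm on $n$ segments in general position with $m$ intersections,
\[ \Var W=O\bigl(n\alpha(n)(m+n\log n)\bigr). \]
For fixed $\varepsilon>0$, sufficiently large $n$, and every $\lambda\ge\varepsilon(m+n\ln n)$,
\[ \Pr[|W-\mu|\ge\lambda]\le\exp\bigl(-c\sqrt{\xi\ln\xi}\bigr),\qquad\text{where }\xi=\frac\lambda{n\alpha(n)} . \]
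\end{theorem}

Similarly, for fixed $\varepsilon>0$ and $m\ge n\ln n$, Theorem~\ref{count} gives $\Pr[|N-\nu|\ge\varepsilon m]\le\exp(-\Omega(m/(n\alpha(n))))$. Sen \cite{Sen} states this exponent for exceeding a large constant multiple of the expectation. Here it holds on both sides of the mean and for every $\varepsilon$.

\section{Are the tail estimates tight?}

We begin with segments. The input is based on the two piles of \cite{Sen}, in which long parallel segments repeatedly cut the walls coming from a pile of short segments. We make two changes. The short segments are given a superlinear lower envelope, and we force a long run of expensive insertions instead of using the typical number.

\begin{lemma}\label{input}
Let $n$ be sufficiently large and $n\ln n\le m\le n^2/20$. There are $n$ segments in general position with exactly $m$ intersections such that, for every integer $3\le L\le n/7$,
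\[ \Pr\bigl[W\ge c\,n\alpha(n)L^2/\ln L\bigr]\ge e^{-5L}. \]
There are also $n$ disjoint segments for which this holds without the factor $\alpha(n)$.
\end{lemma}
\begin{proof}
Call a vertex of a set of segments \emph{exposed} if the open downward ray from it meets no segment of the set. Wiernik and Sharir \cite{WS88} constructed sets of $h$ segments whose lower envelope has $\Omega(h\alpha(h))$ breakpoints. This remains true after a small perturbation into general position, and the breakpoints then give $\Omega(h\alpha(h))$ exposed vertices. Let $h=\lfloor\ln n\rfloor$, so that $\alpha(h)=\Theta(\alpha(n))$. The input has three parts.
\begin{itemize}
\item The pile $\mathcal A$ consists of $\lfloor n/(3h)\rfloor$ copies of this set, placed in disjoint vertical slabs. It has $P=\Omega(n\alpha(n))$ exposed vertices and at most $nh/6\le m$ intersections.
\item The pile $\mathcal B$ consists of $\lfloor n/3\rfloor$ horizontal segments $b_1,b_2,\dots$, numbered from top to bottom. They lie below $\mathcal A$ and extend beyond it on both sides.
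\item The remaining $r\ge n/3$ segments lie in a separate slab and supply the missing intersections. This is possible because $\binom r2\ge n^2/20$: join the two sides of the slab according to a permutation with the required number of inversions.
\end{itemize}
Move the endpoints slightly to obtain general position.

Generate the insertion order by independent uniform arrival times in $[0,1]$. Let $g=\lfloor L/\ln L\rfloor$, so that $L+g\le|\mathcal B|$. Consider three independent events.
\begin{itemize}
\item[(a)] At least $P/18$ exposed vertices of $\mathcal A$ are present at time $1/3$.
\item[(b)] The segments $b_{L+g},b_{L+g-1},\dots,b_{L+1}$ arrive in this order during $(1/3,2/3)$.
\item[(c)] The segments $b_1,\dots,b_L$ arrive after time $2/3$.
\end{itemize}
A vertex needs at most two segments, so the expected fraction of exposed vertices present at time $1/3$ is at least $1/9$. This fraction never exceeds $1$, so (a) has probability at least $1/17$. Since $g\le L$ and $g!\le L^g\le e^L$, all three events occur with probability at least
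\[ \frac1{17}\cdot\frac{3^{-g}}{g!}\cdot3^{-L}\ge e^{-5L}. \]

Suppose they occur. When a segment $b_j$ listed in (b) is inserted, it becomes the highest inserted segment of $\mathcal B$. The downward wall of every vertex counted in (a) now ends on $b_j$. The trapezoid immediately to the right of this wall has bottom $b_j$, so it is new, and it is crossed by $b_1,\dots,b_L$. Different vertices give different trapezoids. Hence $W\ge gLP/18$, as required.

For disjoint segments take $h=1$, so that $P=\Theta(n)$, and put no intersections in the third part.
\end{proof}

\begin{theorem}\label{tight}
Fix $\varepsilon>0$. Let $n$ be sufficiently large, $n\ln n\le m\le n^2/20$ and $\varepsilon m\le\lambda\le n^3/\ln^2n$. Put $\xi=\lambda/(n\alpha(n))$. The maximum of $\Pr[|W-\E W|\ge\lambda]$ over all sets of $n$ segments in general position with $m$ intersections is
\[ \exp\bigl(-\Theta(\sqrt{\xi\ln\xi})\bigr), \]
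with constants depending only on $\varepsilon$. The same holds for $\Pr[W\ge\E W+\lambda]$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{segupper}, applied with $\varepsilon/2$. For the lower bound use Lemma~\ref{input} with $L=\lceil A\sqrt{\xi\ln\xi}\rceil$, where $A$ is a constant. We have $\xi\ge\varepsilon\ln n/\alpha(n)\to\infty$ and $L=O(n/\sqrt{\ln n})$. So for large $n$ we have $3\le L\le n/7$ and $\ln L\le\ln\xi$. With probability at least $e^{-5L}$, the work is therefore at least $cA^2\lambda$. Since $\mu=O(m)=O(\lambda/\varepsilon)$, this exceeds $\mu+\lambda$ if $A$ is large enough in terms of $\varepsilon$.
\end{proof}

Taking $\lambda=\varepsilon m$ gives the formula in the abstract. The exponent is $\Omega(\log n)$ exactly when $\xi=\Omega(\log^2n/\log\log n)$, which is the threshold stated in the introduction. Theorem~\ref{tight} also shows that the second term of Theorem~\ref{main} cannot be lowered. For the first term we use an abstract configuration space.

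\begin{lemma}\label{gauss}
For integers $2\le q\le n/4$ there is a configuration space with $d=2$, $a=1$ and $\mu=\Theta(qn)$ such that, for every integer $1\le L\le q/2$,
\[ \Pr\bigl[|W-\mu|\ge\tfrac1{16}\sqrt{LZ\mu}\bigr]\ge e^{-CL}. \]
\end{lemma}
\begin{proof}
Take $q$ pairs of objects $(u_i,u_i')$ and a set $X$ of $n-2q$ further objects. For each $i$ and each $x\in X$, introduce a configuration with $D=\{u_i,x\}$ and $K=\{u_i'\}$. Then \eqref{zone} holds with $a=1$. Each configuration has weight $2$ and is created with probability $1/3$, so $\mu=\frac23q(n-2q)$.

Use uniform arrival times. Condition on the times of $X$ and on the unordered pair of times of each $(u_i,u_i')$. Let $n_i$ be the number of objects of $X$ arriving before the later time of pair $i$. Then $W=\sum_in_i(1+\epsilon_i)$, where the $\epsilon_i$ are independent uniform signs.

With probability at least $1/4$, at least half of $X$ arrives before time $1/2$ and at least half of the pairs have their later time after $1/2$. In that case there are $L$ disjoint groups of at least $q/(4L)$ indices each, all with $n_i\ge n/4$. The sum $F=\sum n_i\epsilon_i$ over one group is symmetric and satisfies $\E F^4\le3(\E F^2)^2$. By the Paley--Zygmund inequality, $F\ge\frac12\sqrt{\E F^2}\ge\frac n{16}\sqrt{q/L}$ with probability at least $3/32$. The sum over the ungrouped indices is nonnegative with probability at least $1/2$.

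So $\sum_in_i\epsilon_i\ge\frac n{16}\sqrt{qL}$ with conditional probability at least $\frac12(3/32)^L$, and the same holds for $-\sum_in_i\epsilon_i$. Depending on the sign of $\sum_in_i-\mu$, one of these two events implies $|W-\mu|\ge\frac n{16}\sqrt{qL}\ge\frac1{16}\sqrt{LZ\mu}$.
\end{proof}

We do not prove that the variance bounds of Corollary~\ref{del} and Theorem~\ref{segupper} are attained by geometric inputs.

\subsection{Comparison with earlier bounds}

For work exceeding a constant multiple of $m$, the exponent in \cite{Sen} is $m/(n\log^2n)$. Ours is of order $\sqrt{(m/(n\alpha(n)))\log(m/n)}$, which is asymptotically larger for $n\log^2n\le m\le n\log^4n$. It also applies down to $m=n\ln n$, to both tails, and to every fixed relative error.

For $n\log^5n\le m\le n^2/20$, Theorem~\ref{tight} rules out a bound $\exp(-\Omega(m/(n\log^2n)))$ at any constant multiple of $m$. Sen's version of Freedman's inequality allows an additive inverse polynomial failure probability, which is not displayed in his theorem. With that term included there is no contradiction. Our bound is then the smaller one for large $m$ as well, since it is $n^{-\omega(1)}$ for $m\ge n\log^3n$.

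For disjoint segments, \cite{Sen} places the work that can be guaranteed with inverse polynomial failure probability between $n\log n\log\log n$ and $n\log^2n$. Taking $L=\Theta(\log n)$ in Theorem~\ref{main} and Lemma~\ref{input} shows that its order is $n\log^2n/\log\log n$.

Finally, Gudmundsson and Seybold \cite[Corollary~1]{GS21} state that the search DAG of $n$ non-crossing segments, which has a node for every created trapezoid, has size $O(n)$ with probability $1-e^{-n}$. This would be stronger than the upper tail in Theorem~\ref{count}, but it cannot hold as stated. On the disjoint input of Lemma~\ref{input}, take events (a) and (b) with $L=0$ and any constant $g$. They give $N\ge gP/18=\Omega(gn)$ with probability at least $3^{-g}/(17\,g!)$, which does not depend on $n$.

\section*{Appendix}

We verify the bound $\E\omega\le C$ used in Lemma~\ref{sparse}. Let $t\ge6$. The event $T_r\le r/(ut)$ requires $r$ selected integers among the first $\lfloor r/(ut)\rfloor$, so
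\[ \Pr[T_r\le r/(ut)]\le\binom{\lfloor r/(ut)\rfloor}{r}u^r\le(e/t)^r . \]
The variable $T_r$ is a sum of $r$ independent geometric variables, with total mean $r/u$ and total variance at most $r/u^2$. By Chebyshev's inequality,
\[ \Pr[T_r\ge tr/u]\le\frac1{r(t-1)^2}. \]
Summed over $r=1,2,4,\dots$, these probabilities total $O(1/t)$. If none of the events occurs, then $T_{2r}/T_r\le2t^2$ for all such $r$. Thus $\Pr[\omega>1+\ln(2t^2)]=O(1/t)$ uniformly in $u$. So $\omega$ has an exponentially decaying tail, and $\E\omega=O(1)$.

\end{document}
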